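# Sharp Berry–Esseen Bounds and Limit Laws for Synchronized Fleming–Viot Particle Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a synchronized Fleming–Viot system, $N$ copies of a killed Markov process evolve until $K$ of them are dead, and these $K$ are then restarted from survivors. Cérou, Guyader and Rousset proved a central limit theorem at a fixed time when $K/N$ converges in $(0,1)$, under regularity, non-explosion and non-criticality hypotheses. We keep only the hypotheses that the killing time has no atoms and that survival has positive probability. For bounded test functions with non-zero variance, we bound the Kolmogorov distance to the normal law by $C(N^{-1/2}+K/N)$, for all $1\le K<N$. For $K\le N/2$, this order is attained in the worst case over processes. For a given process and test function, it improves to $N^{-1/2}$ at almost every fixed proportion $K/N$. For square-integrable test functions, we find all possible limit laws and give a necessary and sufficient condition for them to be Gaussian.

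## 1 Introduction

Consider a Markov process $X$ that starts in a set $F$ and is sent, at a time $\zeta$, to a cemetery point $\partial$ which it never leaves. A finite horizon $T$ is fixed, and test functions on $F$ are extended by $\varphi(\partial)=0$. The quantities to be estimated are
$$p_t=\mathbb P(\zeta>t),\qquad \gamma_T(\varphi)=\mathbb E[\varphi(X_T)].$$
The following particle system was introduced for this purpose in [5].

**Definition 1.1.** Let $1\le K<N$.

- Start $N$ independent copies $X^1,\dots,X^N$ of $X$.
- As soon as $K$ particles are dead, move each of them to the position of a uniformly chosen survivor, the $K$ choices being independent.
- Let the particles evolve independently again, and repeat up to time $T$.

Throughout, $\kappa=K/N$, $\theta=1-\kappa$ and $\varepsilon=N^{-1/2}$. If $B$ is the number of branching times in $[0,T]$, the estimators and the normalized error are
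$$\gamma_T^N(\varphi)=\frac{\theta^B}{N}\sum_{n=1}^N\varphi(X^n_T),\qquad p_T^N=\gamma^N_T(\mathbf 1_F),\qquad S=\sqrt N\big(\gamma_T^N(\varphi)-\gamma_T(\varphi)\big).$$
If $B=\infty$, we set $\gamma^N_T=0$.

The main theorem of Cérou, Guyader and Rousset [5] states that $S$ is asymptotically normal when $\theta\to\vartheta\in(0,1)$. Besides atomless killing and $p_T>0$, it requires that:

1. $\varphi$ is a uniform limit of bounded functions for which, as for $\mathbf 1_F$, the martingale $\mathbb E[\varphi(X_T)\mid X_t]$ has no fixed jump times;
2. $B<\infty$ almost surely;
3. $t\mapsto p_t$ is strictly decreasing where it crosses the powers of $\vartheta$;
4. $p_T$ is not a power of $\vartheta$.

This paper strengthens that theorem in two ways. Theorem 2.1 gives, for bounded $\varphi$ with $\operatorname{Var}\varphi(X_T)>0$, a Berry–Esseen bound that holds for every $K$ and is sharp in the worst case. Theorem 2.2 describes all limit laws of $S$ for $\varphi\in L^2(\gamma_T)$, and says exactly when they are Gaussian. Neither this bound nor this description uses hypotheses 1–4.

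The closest other result is the central limit theorem for $K=1$ of Cérou, Delyon, Guyader and Rousset [3], which builds on the $L^2$ analysis of Villemonais [11]. Like [5], it gives no rate. Cérou and Guyader [4] proved a central limit theorem for adaptive splitting with Markov chain moves, also under hypothesis 4. Del Moral and Tindel [7] obtained a Berry–Esseen theorem for discrete-time particle models with deterministic resampling times. Del Moral, Doucet and Jasra [6] treated adaptive resampling times in discrete time, but excluded the case where the limiting criterion equals its threshold.

Section 2 states the results and Section 3 proves them. Two auxiliary lemmas are placed in Section 4.

## 2 Main result

### 2.1 Assumptions

As in [5], $F$ is a Borel subset of a Polish space, and $X$ is a time-homogeneous càdlàg Markov process from every starting point. The following assumption is in force throughout.

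**Assumption (A).** One has $\mathbb P_x(\zeta=t)=0$ for all $x\in F$ and $t\ge0$, and $p_T>0$.

In particular, $t\mapsto p_t$ is continuous. Let $\mathbf P$ be the law of the path on $[0,T]$, and write $\zeta=\infty$ for a path alive at $T$. For a path functional $\Phi\in L^2(\mathbf P)$, set
$$u(t)=\min_{a\in\mathbb R}\mathbb E[(\Phi-a)^2;\zeta>t],\qquad v(t)=\mathbb E\big[\operatorname{Var}(\Phi\mid X_s,\,s\le t)\big].$$
Both are quadratic in $\Phi$ and non-increasing in $t$. Moreover $u$ is continuous, and $0\le v\le u\le \operatorname{Var}\Phi$. For $\theta\in(0,1)$, define
$$D_{\theta,\Phi}(t)=(1-\theta)\,p_t\,\big[u(t)-(1+\theta^{-1})v(t)\big]\quad(t\le T),\qquad D_{\theta,\Phi}(t)=0\quad (t>T).$$
Let $\mathsf t(x)=\min\{t\in[0,T]:p_t\le x\}$, with $\mathsf t(x)=T$ for $x<p_T$. Put $t_j=\mathsf t(\theta^j)$ and $J=\max\{j\ge0:\theta^j\ge p_T\}$.

Unless stated otherwise, $\Phi=\varphi(X_T)$. The relevant variances are
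$$\sigma_\theta^2=\operatorname{Var}\Phi+\sum_{j=1}^JD_{\theta,\Phi}(t_j),\qquad \sigma_1^2=\operatorname{Var}\Phi+\int_{p_T}^1(u-2v)(\mathsf t(x))\,dx. \tag{2.1}$$
They are rearrangements of the variances in [5] and [3] respectively. Since $v\le u$,
$$-(\theta^{-1}-1)\,p_t\,v(t)\le D_{\theta,\Phi}(t)\le(1-\theta)\,p_t\,u(t). \tag{2.2}$$
Hence $\sigma^2_\theta$ and each of its partial sums are at least $\theta^J\operatorname{Var}\Phi\ge p_T\operatorname{Var}\Phi$.

### 2.2 Main result

Write $\operatorname{Kol}(S,\sigma^2)=\sup_x|\mathbb P(S\le x)-\mathbb P(\mathcal N(0,\sigma^2)\le x)|$.

**Theorem 2.1.** *Let $\beta>0$, and let $\varphi$ be measurable with*
$$\|\varphi\|_\infty\le1,\qquad p_T\ge\beta,\qquad \operatorname{Var}\varphi(X_T)\ge\beta. \tag{2.3}$$

*(i) There is $C_\beta$, depending only on $\beta$, such that for all $1\le K<N$,*
$$\operatorname{Kol}(S,\sigma_\theta^2)\le C_\beta\Big(\frac1{\sqrt N}+\frac KN\Big).$$

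*(ii) There is an absolute constant $c>0$ with the following property. For each $N$ and each $K\le N/2$, some process and test function satisfy (A) and (2.3) with $\beta=1/10$, and*
$$\inf_{\sigma>0}\operatorname{Kol}(S,\sigma^2)\ge c\Big(\frac1{\sqrt N}+\frac KN\Big).$$

*(iii) Fix the process and $\varphi$. For Lebesgue-almost every $\vartheta\in(0,1)$, if $K=(1-\vartheta)N+O(\sqrt N)$, then $\operatorname{Kol}(S,\sigma^2_\vartheta)=O(N^{-1/2})$. For $\varphi=\mathbf 1_F$, this order is exact.*

Thus batches of size up to order $\sqrt N$ preserve the classical rate uniformly over the class (2.3), and larger batches do not.

To describe the limit laws, fix $\vartheta\in[p_T,1)$ and $\alpha\in[-\infty,\infty]$, and take $J$ and $t_j$ relative to $\vartheta$. For $1\le j\le J$, let $[t_j,t_j']=\{t\le T:p_t=\vartheta^j\}$ and $\alpha_j=j\vartheta^{j-1}\alpha$. For $\xi\in\mathbb R^{J+1}$, put
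$$\Phi_\xi=\sum_{j\le J}\xi_j\mathbf 1_{\zeta>t_j}+\xi_{J+1}\varphi(X_T),\qquad q_j^-(\xi)=D_{\vartheta,\Phi_\xi}(t_j-),\qquad q_j^+(\xi)=D_{\vartheta,\Phi_\xi}(t_j'+).$$
For $e\in\{-,+\}^k$ with $0\le k\le J$, let $Z^e$ be the centered Gaussian vector in $\mathbb R^{J+1}$ with
$$\operatorname{Var}(\xi\cdot Z^e)=\operatorname{Var}\Phi_\xi+\sum_{j\le k}q_j^{e_j}(\xi).$$
By (2.2), this form is at least $p_T\operatorname{Var}\Phi_\xi$. So $Z^e$ exists, and its first $J$ coordinates form a non-degenerate vector. Let $O_e$ be the set of $z$ such that, for each $j\le k$, $z_j\le\alpha_j$ if $e_j=-$ and $z_j>\alpha_j$ if $e_j=+$.

**Theorem 2.2.** *Let $\gamma_T(\varphi^2)<\infty$, and let $N\to\infty$ with $\theta\to\vartheta\in[0,1]$.*

*(i) If $\vartheta=1$, then $S\Rightarrow\mathcal N(0,\sigma_1^2)$. If $\vartheta<p_T$, then $S\Rightarrow\mathcal N(0,\operatorname{Var}\varphi(X_T))$.*

*(ii) If $p_T\le\vartheta<1$ and $\sqrt N(\theta-\vartheta)\to\alpha\in[-\infty,\infty]$, then the law of $S$ converges to*
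$$\sum_{e\in\{-,+\}^J}\mathbb P\big(Z^e_{J+1}\in\cdot\,,\ Z^e\in O_e\big). \tag{2.4}$$

*(iii) The law (2.4) is Gaussian (possibly degenerate) if and only if $\alpha=\pm\infty$ or*
$$D_{\vartheta,\Phi}(t_j-)=D_{\vartheta,\Phi}(t_j'+)\quad\text{for all }1\le j\le J. \tag{2.5}$$

Every sequence $K_N$ has a subsequence covered by the theorem. Under the hypotheses of [5], $t_j=t_j'<T$ and $v$ is continuous. Then (2.5) holds, and their theorem is recovered.

Hypothesis 4 cannot simply be dropped from [5]. Take Brownian motion killed on leaving a bounded interval, with $p_T=\vartheta^J$ and $K=\lfloor(1-\vartheta)N\rfloor$. Then $D_{\vartheta,\Phi}(T-)=(1-\vartheta)p_Tu(T)$, while $D_{\vartheta,\Phi}(T+)=0$. So the limit is non-Gaussian unless $\varphi$ is almost everywhere constant on the interval.

By Slutsky's lemma, Theorem 2.2 also gives the limit laws for the conditional estimator $\gamma^N_T(\varphi)/p^N_T$. One applies it to $(\varphi-\gamma_T(\varphi)/p_T)\mathbf 1_F/p_T$.

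## 3 Proof

### 3.1 Overview

Let $S_j$ be the error when only the first $j$ branchings are performed. Given the history at the $j$-th branching, $S_{j-1}$ and $S_j$ are sums of independent variables with the same mean. Their conditional characteristic functions therefore have an explicit ratio, and we compare them step by step.

Decay in the Fourier variable comes from the initial particles that have never been chosen as parents, which remain conditionally independent. For $\varphi=\mathbf 1_F$, this smoothing disappears near time $T$. The last branchings then have a small effect, which we control by averaging over frequencies.

### 3.2 Construction on path space

Let $P_t(x,\cdot)$ be the law of the path that follows $x$ up to time $t$ and then evolves as $X$ from $x_t$. By the Markov property, $P_t$ is a conditional law given the past up to $t$, both under $\mathbf P$ and under every $P_s(x,\cdot)$ with $s\le t$.

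Draw independent paths $X^{0,1},\dots,X^{0,N}$ from $\mathbf P$. Given the paths $X^{j-1,n}$, let $\tau_j\in[0,T]\cup\{\infty\}$ be the $K$-th smallest of their killing times, and put
$$s_j=\tau_j\wedge T,\qquad A_j=\{n:\zeta(X^{j-1,n})>s_j\}.$$
If $\tau_j\le T$, each $n\notin A_j$ chooses a parent $m$ uniformly in $A_j$, and $X^{j,n}$ is drawn from $P_{\tau_j}(X^{j-1,m},\cdot)$. All other paths are unchanged. By (A), finite killing times are almost surely distinct, so $|A_j|=N-K$ when $\tau_j\le T$. This realizes Definition 1.1.

Let $\mathcal G_j$ be generated by $\tau_1,\dots,\tau_j$, the parents chosen before step $j$, and the paths $X^{k,n}$, $k<j$, stopped at $s_j$. These $\sigma$-fields increase with $j$.

Let $I_j$ be the set of $n$ with $\zeta(X^{0,n})>s_j$ that were not chosen as parents before step $j$. Let $\mathcal H_j\subset\mathcal G_j$ be generated by $I_j$ and the same data, omitting the paths labelled by $I_j$.

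**Lemma 3.1.** *(a) Given $\mathcal G_j$, the paths $X^{j-1,n}$, $n\in A_j$, are independent with laws $P_{s_j}(X^{j-1,n},\cdot)$.*

*(b) Given $\mathcal H_j$, they are still independent. Those in $I_j$ have the law $\mathbf P(\cdot\mid\zeta>t)$ at $t=s_j$, and the others have the laws in (a).*

*Proof.* (a) There is nothing to prove on $\{\tau_j=\infty\}$. By induction, given $\mathcal G_{j-1}$ and the parents chosen at step $j-1$, the paths $X^{j-1,n}$ are independent with laws of the form $P_{s_{j-1}}(x,\cdot)$, or $\mathbf P$ if $j=1$.

Fix a set $A$ of $N-K$ labels, and let $\tau'$ be the largest killing time outside $A$. The event $\{\tau_j\le T,A_j=A\}$ says that $\tau'\le T$ and that the paths in $A$ outlive $\tau'$. Condition on the paths outside $A$. Then $\tau'$ is fixed, and the simple Markov property gives (a).

(b) Realize the construction as a function of the initial paths and independent auxiliary variables. Fix a set $I$. Run a second construction in which the particles of $I$ are declared never to die, and abort it if one of them is chosen as a parent before step $j$. This run does not use the paths in $I$.

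Let $s'$ be its value of $s_j$, and let $E'$ be the event that it is not aborted and produces $I_j=I$. For the true run,
$$\{I_j=I\}=E'\cap\{\zeta(X^{0,n})>s'\text{ for all }n\in I\}.$$
On this event, the two runs have the same times, parents and paths outside $I$ before the $j$-th resampling. Conditioning on the second run and using (a) gives (b). ∎

Following Bréhier, Gazeau, Goudenège, Lelièvre and Rousset [2], we keep dead paths with their weights. Set $\Gamma_0=N^{-1}\sum_n\delta_{X^{0,n}}$, and
$$\Gamma_j=\Gamma_{j-1}+\mathbf 1_{\tau_j\le T}\Big(\frac{\theta^j}N\sum_{n=1}^N\delta_{X^{j,n}}-\frac{\theta^{j-1}}N\sum_{n\in A_j}\delta_{X^{j-1,n}}\Big).$$
These are probability measures. For bounded $\varphi$ and $\Phi=\varphi(X_T)$, we have $\Gamma_j(\Phi)\to\gamma^N_T(\varphi)$, including when $B=\infty$.

Step $j$ only redistributes the mass $\theta^j$ carried by $\{\zeta>\tau_j\}$. Consequently,
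$$\{\tau_j\le t\}=\{\Gamma_k(\zeta>t)\le\theta^j\}\qquad(t\le T,\ k\ge j-1). \tag{3.1}$$

### 3.3 The effect of one branching

In this subsection, $\Phi$ is any path functional with $|\Phi|\le1$, and constants are absolute. Put
$$S_j=\sqrt N(\Gamma_j-\mathbf P)(\Phi),\qquad f_j(\xi)=\mathbb Ee^{i\xi S_j},\qquad \pi_j=\Gamma_{j-1}P_{s_j}=\mathbb E[\Gamma_{j-1}\mid\mathcal G_j].$$
The empirical versions of $u$, $v$ and $D$ are
$$\hat u_j=\min_a\pi_j\big((\Phi-a)^2;\zeta>s_j\big),\qquad \hat v_j=\Gamma_{j-1}\big(P_{s_j}(\Phi^2)-(P_{s_j}\Phi)^2\big),$$
$$d_j=\mathbf 1_{\tau_j\le T}\,\kappa\theta^j\big[\hat u_j-(1+\theta^{-1})\hat v_j\big].$$

**Lemma 3.2.** *There is a $\mathcal G_j$-measurable function $\Lambda_j$, analytic on the complex disc $|\xi|\le\sqrt N/4$, such that*
$$\mathbb E[e^{i\xi S_j}\mid\mathcal G_j]=e^{\Lambda_j(\xi)}\,\mathbb E[e^{i\xi S_{j-1}}\mid\mathcal G_j], \tag{3.2}$$
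$$\Lambda_j''(0)=-d_j,\qquad|\Lambda_j(\xi)|\le C\theta^{-1}\kappa\,\hat u_j|\xi|^2. \tag{3.3}$$
*Moreover, for $r>0$,*
$$\mathbb ES_j=0,\qquad\mathbb ES_j^2\le2\operatorname{Var}\Phi,\qquad\mathbb P\big(\pm(\Gamma_j-\mathbf P)(\Phi)\ge r\big)\le e^{-Nr^2/3}. \tag{3.4}$$
*The statements (3.4) also hold with $\pi_j$ in place of $\Gamma_j$.*

*Proof.* Take $\Lambda_j=0$ if $\tau_j=\infty$. Otherwise, let $L_n(z)=\log P_{\tau_j}(e^{z\Phi})(X^{j-1,n})$, and let $\langle\cdot\rangle$ denote the average over $n\in A_j$.

Given $\mathcal G_j$, the $K$ new paths are i.i.d. with law $\langle P_{\tau_j}(X^{j-1,n},\cdot)\rangle$, and are independent of the survivors. So (3.2) holds with
$$\Lambda_j=\sum_{n\in A_j}\big[L_n(\theta z)-L_n(z)\big]+K\log\big\langle e^{L_n(\theta z)}\big\rangle,\qquad z=i\xi\varepsilon\theta^{j-1}. \tag{3.5}$$
Since $(1-\theta)|A_j|=K\theta$, the linear term in $z$ vanishes, and (3.5) is unchanged when a constant is added to $\Phi$. The second derivative in $z$ at zero is $K\theta^{1-j}[\theta\hat u_j-(1+\theta)\hat v_j]$, which gives $\Lambda_j''(0)=-d_j$.

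Center $\Phi$ under the law of a new path. Then $|\Phi|\le2$, and the second moments $m_n=P_{\tau_j}(\Phi^2)(X^{j-1,n})$ satisfy $\langle m_n\rangle=\theta^{-j}\hat u_j$. For $|z|\le1/4$, the arguments of the logarithms lie within $2/3$ of $1$. Therefore $|L_n''|+|L_n'''|\le Cm_n$, and likewise for the last logarithm with $\langle m_n\rangle$. The second $z$-derivative of (3.5) is thus at most $CK\langle m_n\rangle$ in modulus. This proves (3.3).

By (3.2) and (3.3), $S_j$ and $S_{j-1}$ have the same conditional mean, and their conditional variances differ by $d_j$. This gives $\mathbb ES_j=0$. Since $d_j\le\kappa\theta^j\pi_j((\Phi-\mathbf P\Phi)^2)$, it also gives the variance bound.

For the tail bound, return to $|\Phi|\le1$. Identities (3.2) and (3.5) hold for every real $z$. Convexity gives $L_n(\theta z)\le\theta L_n(z)$, so the sum in (3.5) is at most $-K\langle L_n(\theta z)\rangle$. As $|L_n(\theta z)|\le\theta|z|$, Hoeffding's lemma [1] bounds (3.5) by $K\theta^2z^2/2$. Thus, for real $\lambda$,
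$$\mathbb Ee^{\lambda S_j}\le\exp\Big(\frac{\lambda^2}2\Big(1+\kappa\sum_{l\ge1}\theta^{2l}\Big)\Big)\le e^{3\lambda^2/4}.$$
The tail bound follows. Conditional Jensen's inequality transfers these estimates to $\pi_j$. ∎

From (3.1) and (3.4), for $t\le T$,
$$\mathbb P(\tau_j\le t)\le e^{-N(p_t-\theta^j)_+^2/3},\qquad\mathbb P(\tau_j>t)\le e^{-N(\theta^j-p_t)_+^2/3}. \tag{3.6}$$
Truncation and Fatou's lemma also give
$$\mathbb ES^2\le2\gamma_T(\varphi^2)\qquad\text{for all }\varphi\in L^2(\gamma_T). \tag{3.7}$$

The next lemma brackets a branching time between deterministic times, a device used in [5].

**Lemma 3.3.** *Fix $0\le s\le t\le T$ and $r>0$. Outside an event of $\mathcal G_j$ with probability at most $Ce^{-cNr^2}$, the inequalities $s\le s_j\le t$ imply*
$$u(t)-r\le\hat u_j\le u(s)+r,\qquad v(t)-r\le\hat v_j\le v(s)+r.$$

*Proof.* Conditional expectation minimizes quadratic error. Applying this under each $P_{s_j}(x,\cdot)$ gives
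$$\pi_j\big((\Phi-P_t\Phi)^2\big)\le\hat v_j\le\pi_j\big((\Phi-P_s\Phi)^2\big).$$
Apply (3.4) to these two deterministic functionals.

Next, $\hat u_j$ lies between the quantities obtained on replacing $s_j$ by $t$ and by $s$ in its indicator. These are minima over $a\in[-1,1]$ of quadratic polynomials, and (3.4) applies to each coefficient. ∎

### 3.4 Variance analysis at branching times

From here through Section 3.7, $\Phi=\varphi(X_T)$ satisfies (2.3), and $c,C>0$ depend only on $\beta$ unless stated otherwise. Since $u(t)=\gamma_T(\varphi^2)-\gamma_T(\varphi)^2/p_t$,
$$|u(s)-u(t)|\le|p_s-p_t|,\qquad u(t)\ge\beta(p_t-p_T). \tag{3.8}$$

Let $M=\max\{j\ge 0:\theta^j\ge p_T/2\}$. Then $\kappa M\le C$, and $\mathbb P(S\ne S_M)\le e^{-cN}$ by (3.6). If $M\ge1$, then $\theta\ge\beta/2$. Put
$$u_j=u(t_j),\qquad\bar d_j=\mathbf 1_{j\le J}D_{\theta,\Phi}(t_j),\qquad\Sigma_k=\operatorname{Var}\Phi+\sum_{j=1}^k\bar d_j.$$
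By (2.2), $|\bar d_j|\le\kappa\theta^{j-1}u_j$ and $\Sigma_k\ge\beta^2$. Also $\Sigma_k=\sigma_\theta^2$ for $k\ge J$.

Define a non-decreasing function $V$ and its oscillations by
$$V(x)=v(\mathsf t(x))-u(T)\mathbf 1_{x<p_T},\qquad\omega_j(r)=V(\theta^j+r)-V(\theta^j-r).$$

**Lemma 3.4.** *For $1\le j\le M$ and $r>0$, outside an event of $\mathcal G_j$ with probability at most $Ce^{-cNr^2}$,*
$$|u(s_j)-u_j|\le r,\qquad\hat u_j\le u_j+2r,\qquad\hat v_j\ge v(\mathsf t(\theta^j-r))-r,$$
$$|d_j-\bar d_j|\le C\kappa\,(r+\omega_j(r)).$$

*Proof.* Let $s=\mathsf t(\theta^j+r)$ and $t=\mathsf t(\theta^j-r)$. By (3.6), we may assume that $s\le s_j\le t$, that $\tau_j\le T$ if $p_T\le\theta^j-r$, and that $\tau_j=\infty$ if $p_T>\theta^j+r$. Lemma 3.3 and (3.8) give the first three bounds.

They also show that, on $\{\tau_j\le T\}$, $d_j$ is within $C\kappa(r+\omega_j(r))$ of
$$d_j^*=\kappa\theta^j\big[u_j-(1+\theta^{-1})v(t_j)\big].$$
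There are three cases.

- If $p_T\le\theta^j-r$, then $\bar d_j=d_j^*$, and the last bound follows.
- If $p_T>\theta^j+r$, then $d_j=\bar d_j=0$.
- Otherwise $\omega_j(r)=v(s)+u(T)$ and $u_j\le u(T)+r$. Then $d_j^*$, $d_j$ and $\bar d_j$ are each bounded by $C\kappa(r+\omega_j(r))$. ∎

Taking $r=l\varepsilon$ for $l=1,2,\dots$ and summing over the exceptional events, we get
$$\|\hat u_j\|_2\le u_j+C\varepsilon,\qquad\|d_j-\bar d_j\|_2\le C\kappa\sum_{l\ge1}e^{-cl^2}\big(l\varepsilon+\omega_j(l\varepsilon)\big). \tag{3.9}$$

The levels $\theta^j$, $j\le M$, are at least $\kappa\beta/2$ apart. So a point belongs to at most $1+4r/(\kappa\beta)$ of the intervals $[\theta^j-r,\theta^j+r]$. Since $-u(T)\le V\le u\circ\mathsf t\le 1$, it follows that
$$\kappa\sum_{j=k+1}^M\omega_j(r)\le(\kappa+4r/\beta)\min(2,\,2u_{k+1}+r). \tag{3.10}$$

Call a number $\delta$ *admissible* if
$$\delta\ge\varepsilon\qquad\text{and}\qquad\kappa\sum_{j=1}^M\omega_j(r)\le\delta r/\varepsilon\quad\text{for all }r\ge\varepsilon.$$
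By (3.10), $\delta=8(\varepsilon+\kappa)/\beta$ is always admissible. For any admissible $\delta$, (3.9) gives $\sum_{j\le M}\|d_j-\bar d_j\|_2\le C\delta$.

**Lemma 3.5.** *There is an event $\mathcal B$ with $\mathbb P(\mathcal B)\le Ce^{-cN}$, outside which $|I_j|\ge cN$ for all $1\le j\le M$. For these $j$, for $l\in\{j-1,j\}$ and for real $|\xi|\le\sqrt N$,*
$$\big|\mathbb E[e^{i\xi S_l}\mid\mathcal H_j]\big|\le e^{-c\xi^2u(s_j)}+\mathbb P(\mathcal B\mid\mathcal H_j),\qquad|f_0(\xi)|\le e^{-c\xi^2}.$$

*Proof.* We may assume $N$ large. Let $I^*$ consist of the initial particles that survive to $T$ and are not chosen as parents in the first $M$ steps. Outside an exponentially small event, the number $n_0$ of initial particles surviving to $T$ is at least $\beta N/2$. If $M=0$ or $n_0>N-K$, then $|I^*|=n_0$.

Otherwise, list these $n_0$ particles first among the survivors at every step. Choose parents through $KM\le CN$ independent uniform ranks in $\{1,\dots,N-K\}$. Given the initial paths, the expected number of unused ranks among the first $n_0$ is
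$$n_0\big(1-1/(\theta N)\big)^{KM}\ge cN.$$
Changing one rank changes this number by at most one. By the bounded differences inequality [1], $\mathcal B=\{|I^*|<cN\}$ is exponentially unlikely, after decreasing $c$.

Now condition on $\mathcal H_j$ and the parents chosen at step $j$. Let $I'\supset I^*$ be the part of $I_j$ that is still unchosen, and condition also on all paths of stages at most $j$ with labels outside $I'$. By Lemma 3.1, the paths in $I'$ remain i.i.d., and $\Phi$ has variance at least $u(s_j)$ under their law. They enter $S_l$ with a common coefficient in $[c\varepsilon,\varepsilon]$.

Both bounds now follow from $|\mathbb Ee^{iaY}|\le e^{-a^2\operatorname{Var}(Y)/3}$, valid for $|Y|\le1$ and $|a|\le1$. ∎

### 3.5 Low frequencies

We assume from now on that $\delta$ is admissible and smaller than a constant depending on $\beta$. A quantity is *negligible* if it is $O(\delta^n)$ for every $n$.

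**Proposition 3.6.** *For $0\le k\le M$ and real $|\xi|\le\delta^{-1/10}$,*
$$\big|f_k(\xi)-e^{-\Sigma_k\xi^2/2}\big|\le C\delta(\xi^2+|\xi|^3)e^{-c\xi^2u_k}+C\delta^{3/2}\xi^2.$$

*Proof.* Put
$$\varrho_j=\sum_{l=j}^k\bar d_l,\qquad U_j=\Lambda_j+\tfrac12\xi^2\bar d_j,\qquad\chi_j=\mathbb E[e^{i\xi S_{j-1}}\mid\mathcal G_j].$$
Then $|\varrho_j|\le1$, and (3.2) gives
$$f_k-e^{-\varrho_1\xi^2/2}f_0=\sum_{j=1}^ke^{-\varrho_j\xi^2/2}\,\mathbb E\big[\chi_j(e^{U_j}-1)\big]. \tag{3.11}$$
As $S_0$ is an i.i.d. sum, $e^{-\varrho_1\xi^2/2}f_0=e^{-\Sigma_k\xi^2/2}(1+O(\varepsilon|\xi|^3))$. It remains to bound the sum in (3.11).

Let $\mathcal E_j$ be the good event of Lemma 3.4 for $r=\varepsilon\delta^{-1/8}$. Then
$$\kappa\sum_{j\le M}(r+\omega_j(r))\le C\delta^{7/8},\qquad\mathbb P(\mathcal E_j^c)\le C\exp(-c\delta^{-1/4}).$$
In particular, $e^{C\xi^2}\mathbb P(\mathcal E_j^c)$ is negligible.

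*Step 1: the factor $e^{-\varrho_j\xi^2/2}$.* Let $\tilde\chi_j=\mathbb E[\chi_j\mid\mathcal H_j]$. Let $w_j=\theta^{j-1}\hat v_j$ and $\tilde w_j$ be the variances of $S_{j-1}$ given $\mathcal G_j$ and $\mathcal H_j$ respectively. Under either conditioning, $S_{j-1}$ is a constant plus at most $N$ independent terms bounded by $\varepsilon$. Since $\varepsilon|\xi|^3\le1$,
$$|\chi_j|\le Ce^{-w_j\xi^2/2},\qquad|\tilde\chi_j|\le Ce^{-\tilde w_j\xi^2/2}.$$

For $j\le l\le J$, (2.2) gives $\bar d_l\ge-\kappa\theta^{l-1}v(t_l)$. On $\mathcal E_j$, monotonicity gives
$$v(t_l)\le v(\mathsf t(\theta^j-r))+\omega_l(r)\le\hat v_j+r+\omega_l(r).$$
Also $\sum_{l=j}^J\kappa\theta^{l-1}\le(1-\beta)\theta^{j-1}$. Hence
$$\varrho_j\ge-(1-\beta)w_j-C\delta^{7/8}-\mathbf 1_{\mathcal E_j^c}. \tag{3.12}$$
Thus $e^{-\varrho_j\xi^2/2}|\chi_j|\le C$ on $\mathcal E_j$.

Let $\tilde{\mathcal E}_j\in\mathcal H_j$ be the event on which $\mathbb P(\mathcal E_j^c\mid\mathcal H_j)\le\delta$, $|I_j|\ge cN$ and $u(s_j)\ge u_j-r$. Again $e^{C\xi^2}\mathbb P(\tilde{\mathcal E}_j^c)$ is negligible. On $\tilde{\mathcal E}_j$, the paths in $I_j$ give $\tilde w_j\ge c(u_k-r)$.

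Condition (3.12) on $\mathcal H_j$ and use $\mathbb E[w_j\mid\mathcal H_j]\le\tilde w_j$. We obtain $\varrho_j+\tilde w_j\ge cu_k-C\delta^{7/8}$ on $\tilde{\mathcal E}_j$. Therefore
$$e^{-\varrho_j\xi^2/2}|\tilde\chi_j|\le Ce^{-c\xi^2u_k}\quad\text{on }\tilde{\mathcal E}_j. \tag{3.13}$$

*Step 2: linearization.* Let $F_j$ be the Taylor polynomial of $U_j$ of degree three. By (3.3) and Cauchy's estimates,
$$|F_j|+|U_j|\le\xi^2|d_j-\bar d_j|+C\kappa\varepsilon|\xi|^3,\qquad|U_j-F_j|\le C\kappa\varepsilon^2\xi^4.$$
On $\mathcal E_j$, we have $|U_j|\le C\xi^2\kappa(r+\omega_j(r))\le C$. Off $\mathcal E_j$, we still have $|e^{U_j}-1-F_j|\le C\kappa\xi^2e^{C\xi^2}$. By Step 1, replacing $e^{U_j}-1$ by $F_j$ in (3.11) therefore costs at most
$$C\xi^4\delta^{7/4}+C\xi^2\delta^2\le C\xi^2\delta^{3/2}.$$

*Step 3: the main term.* We claim that
$$\big|\mathbb E[\chi_jF_j\mid\mathcal H_j]\big|\le|\tilde\chi_j|\,\big(\mathbb E[|F_j|\mid\mathcal H_j]+C\kappa\varepsilon|\xi|^3\big). \tag{3.14}$$
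On $\{\tau_j=\infty\}$, $F_j$ is constant and this is clear.

Otherwise, expand the second and third cumulants in (3.5). This writes $F_j$ as a linear combination of bounded terms, each depending on at most three stopped paths. The coefficients are $\mathcal H_j$-measurable, with total modulus at most $C\kappa\xi^2$.

Given $\mathcal H_j$, the ratio $\chi_j/\tilde\chi_j$ is a product over $n\in I_j$ of independent factors. The $n$-th factor depends only on the $n$-th stopped path, has mean one, and equals $1+O(\varepsilon|\xi|)$. Against any one term of $F_j$, all but at most three factors integrate to one. This proves (3.14).

Now sum (3.14) over $j$, using (3.13) and $\sum_j\mathbb E|d_j-\bar d_j|\le C\delta$. The events $\tilde{\mathcal E}_j^c$ contribute $\xi^2$ times a negligible quantity. ∎

### 3.6 High frequencies

Let $Q(Y,h)=\sup_x\mathbb P(x\le Y\le x+h)$. Esseen's concentration inequality [9] states that
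$$Q(Y,1/a)\le Ca^{-1}\int_{-a}^a|\mathbb Ee^{i\xi Y}|\,d\xi.$$
With $a=R^{1/10}$, Proposition 3.6 gives
$$Q(S_j,1/R)\le Q(S_j,1/a)\le CR^{-1/10}\qquad(j\le M,\ 1\le R\le1/\delta).$$
By Lemma 4.1 below, for a random function $Y$ analytic on $|\xi|\le4R$, it follows that
$$\frac1R\int_R^{2R}\big|\mathbb E[e^{i\xi S_j}Y(\xi)]\big|\,d\xi\le CR^{-1/20}\|Y^*\|_2,\qquad Y^*=\sup_{|\xi|\le4R}|Y(\xi)|. \tag{3.15}$$

**Proposition 3.7.** *Let $\delta=8(\varepsilon+\kappa)/\beta$ be small. There is $R_0=R_0(\beta)$ such that, for $R_0\le R\le1/(32\delta)$,*
$$\frac1R\int_R^{2R}\big|f_M(\xi)-e^{-\sigma_\theta^2\xi^2/2}\big|\,d\xi\le C\delta R^{-3/100}.$$

*Proof.* Put $\lambda=R^{1/100}$ and $y=\lambda\max(R^{-2},\delta)$. For $R_0$ large and $\delta$ small, $y\le\beta/2$. Distinguishing whether $R\ge\delta^{-1/4}$ shows that $y/\varepsilon\ge\delta^{-1/400}$. So $e^{-cNy^2}$ is negligible.

Let $k'$ be the last index with $\theta^{k'}\ge p_T-y$. Then $J\le k'\le M$, and $f_M-f_{k'}$ is negligible by (3.6). Let $k$ be the last index in $\{0,\dots,k'\}$ with $u_k\ge y$; it exists since $u_0\ge\beta$. On $[R,2R]$,
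$$\big|f_k(\xi)-e^{-\Sigma_k\xi^2/2}\big|\le C\delta/R. \tag{3.16}$$
Indeed, if $2R\le\delta^{-1/10}$, this follows from Proposition 3.6 and $\xi^2u_k\ge\lambda$. Otherwise both terms are negligible, by Lemma 3.5 and Lemma 3.4 with $r=y/2$.

It remains to treat the steps $k<j\le k'$. For these, $u_j<y$, so $\theta^j\in[p_T-y,\,p_T+y/\beta]$ by (3.8). With (3.9) and (3.10), this gives
$$\kappa(k'-k)\le Cy,\quad|\bar d_j|\le\kappa y,\quad\|\hat u_j\|_2\le Cy,\quad\sum_{k<j\le k'}\|d_j-\bar d_j\|_2\le C\delta y. \tag{3.17}$$

*Case 1: $R^2\le1/\delta$.* Here $y=\lambda/R^2$. By (3.2),
$$f_j-e^{-\bar d_j\xi^2/2}f_{j-1}=\mathbb E[e^{i\xi S_{j-1}}Y_j(\xi)],\qquad Y_j=e^{\Lambda_j}-e^{-\bar d_j\xi^2/2}.$$
Since $\kappa R^2\le1$, both exponents are bounded on the disc $|\xi|\le4R$. As $4R\le\sqrt N/8$, (3.3) and Cauchy's estimates give
$$Y_j^*\le C\big(R^2|d_j-\bar d_j|+\kappa\varepsilon R^3\hat u_j\big).$$
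By (3.17), $\sum_j\|Y_j^*\|_2\le C\lambda^2\delta$ and $R^2\sum_j|\bar d_j|\le CR^2y^2\le C$. Iterate the identity from $k$ to $k'$, and apply (3.15) and (3.16). The resulting bound is $C\delta/R+C\lambda^2\delta R^{-1/20}$, as required.

*Case 2: $R^2>1/\delta$.* Here $y=\lambda\delta$, and both $f_k$ and the Gaussian term are negligible. Put $y'=\lambda/R^2$, so that $y'\ge1/N$. By Lemma 3.5, the event $\{u(s_j)>y'\}\in\mathcal H_j$ makes a negligible contribution to $f_j-f_{j-1}$.

If $u(T)>y'$, nothing else remains. Otherwise, let $t_*$ be the first time at which $u\le y'$. Put $\Psi=(\Phi-a)^2\mathbf 1_{\zeta>t_*}$, where $a$ attains the minimum defining $u(t_*)$. On $\{u(s_j)\le y'\}$, we have $\hat u_j\le\pi_j(\Psi)$. Since $0\le\Psi\le4$ and $\mathbf P\Psi\le y'$, (3.4) gives
$$\mathbb E[\pi_j(\Psi)^2]\le y'^2+8y'/N\le9y'^2.$$
So the event $\{u(s_j)\le y',\ \kappa R^2\hat u_j>1\}$ has probability at most $9\kappa^2\lambda^2$.

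The remaining event is $E_j=\{u(s_j)\le y',\ \kappa R^2\hat u_j\le1\}\in\mathcal G_j$. It contributes $\mathbb E[e^{i\xi S_{j-1}}Y_j]$ to $f_j-f_{j-1}$, where $Y_j=(e^{\Lambda_j}-1)\mathbf 1_{E_j}$. By (3.3), $\|Y_j^*\|_2\le C\kappa\lambda$.

There are at most $C\lambda\delta/\kappa$ steps. Since $\kappa\ge\varepsilon^2$, we have $\kappa\ge c\delta^2$, so the negligible terms have a negligible sum. By (3.15), the other terms total at most
$$C\lambda^2\delta R^{-1/20}+C\lambda^3\delta\kappa\le C\delta R^{-3/100}.\qquad∎$$

### 3.7 Proof of Theorem 2.1

We use Esseen's smoothing inequality [9]: for $a>0$,
$$\operatorname{Kol}(Y,\sigma^2)\le C\int_0^a\big|\mathbb Ee^{i\xi Y}-e^{-\sigma^2\xi^2/2}\big|\,\frac{d\xi}\xi+\frac C{a\sigma}.$$

**(i)** Take $\delta=8(\varepsilon+\kappa)/\beta$. We may assume it is small, since otherwise the bound is trivial. Apply the inequality to $S_M$ with $a=1/(32\delta)$.

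Proposition 3.6 bounds the integral over $[0,R_0]$ by $C\delta$. Proposition 3.7, summed over $R=2^nR_0$, bounds the rest by $C\delta$. Finally, $\mathbb P(S\ne S_M)\le e^{-cN}$.

**(iii)** Here constants may also depend on the process, on $\varphi$, on $\vartheta$ and on the sequence $K$. The monotone function $V$ is differentiable almost everywhere. So for almost every $\vartheta$, it is differentiable at all $\vartheta^j$, $j\ge1$, and none of these equals $p_T$.

For such $\vartheta$, we have $|V(x)-V(\vartheta^j)|\le C|x-\vartheta^j|$ for the finitely many relevant $j$. Since $\theta-\vartheta=O(\varepsilon)$, some $\delta=C\varepsilon$ is admissible, and $\sigma_\theta^2-\sigma_\vartheta^2=O(\varepsilon)$. Moreover $u_J\ge c$ by (3.8) and (2.3), and $\mathbb P(S\ne S_J)\le e^{-cN}$ for large $N$.

Apply the smoothing inequality to $S_J$ with $a=\sqrt N$. Proposition 3.6 handles $\xi\le\delta^{-1/10}$. By Lemmas 3.4 and 3.5, the rest of the integral is negligible. This gives the rate.

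If $\varphi=\mathbf 1_F$, then outside an exponentially small event $S$ lies in a lattice of mesh $\theta^J\varepsilon$. A gap of this lattice next to zero has Gaussian mass at least $c\varepsilon$, so the order is exact.

**(ii)** Here constants are absolute. With no killing and $\varphi$ the outcome of a fair coin in $\{0,1\}$, $S$ has an atom of mass at least $c\varepsilon$. So it suffices to give a second example with distance at least $c\kappa-C\varepsilon$. We may take $N$ large.

Since $\theta\ge1/2$, some power $p$ of $\theta$ lies in $[1/4,1/2]$. Take $T=2$ and include a clock in the state. Kill at rate $-\log p$ during $[0,1]$, and never afterwards. At time $3/2$, toss a fair coin, and let $\varphi$ be the indicator of heads. Then (2.3) holds with $\beta=1/10$, both for $\varphi$ and for $\mathbf 1_F$.

Put $S'=\sqrt N(p_T^N-p)$. For the test function $\mathbf 1_F$, $V(x)=p-p^2/x$ on $[p,1]$, and $V$ is 1-Lipschitz on $\mathbb R$. So $\delta=C\varepsilon$ is admissible, and Proposition 3.6 gives
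$$\mathbb Ee^{i\xi S'}=e^{-s^2\xi^2/2}+O(\varepsilon),\qquad c\le s^2\le2, \tag{3.18}$$
locally uniformly in $\xi$ and uniformly in $K$.

Let $\rho=\theta^B$. Given the killing history, $2S-S'$ is $\varepsilon\rho$ times a sum of independent signs, and has variance $\rho p^N_T$. Since $\rho$ is the smallest power of $\theta$ that is at least $p^N_T$,
$$\rho p_T^N=p^2\mathbf 1_{S'\le0}+p^2\theta^{-1}\mathbf 1_{S'>0}+O(\varepsilon|S'|).$$
By (3.18), $\mathbb E\sin(\xi S')=O(\varepsilon)$. Hence, for $\xi\in[1,2]$,
$$\mathbb E\sin(2\xi S)=-\big(e^{-\xi^2p^2/2}-e^{-\xi^2p^2/(2\theta)}\big)\,\mathbb E[\sin(\xi S');S'>0]+O(\varepsilon).$$

The last expectation is at least $c$ for large $N$. This follows from (3.18), a subsequence argument, and the identity
$$\int_0^\infty\sin(ax)e^{-x^2/2}dx=e^{-a^2/2}\int_0^ae^{x^2/2}dx.$$
Thus $\mathbb E\sin(2\xi S)\le-c\kappa+C\varepsilon$ on $[1,2]$.

Average over $\xi$ against a fixed smooth density supported in $[1,2]$. This gives an odd Schwartz function $h$ with $\mathbb Eh(S)\le-c\kappa+C\varepsilon$. For every $\sigma>0$, integration by parts gives $|\mathbb Eh(S)|\le\|h'\|_1\operatorname{Kol}(S,\sigma^2)$. ∎

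### 3.8 Proof of Theorem 2.2

The proposed limits depend continuously on $\varphi\in L^2(\gamma_T)$. Indeed, the covariances do, and the boundaries of the sets $O_e$ have zero Gaussian mass. By (3.7), it suffices to prove (i) and (ii) for bounded $\varphi$.

**(i)** If $\theta\to1$, Riemann sums give $\sigma_\theta^2\to\sigma_1^2$, and Theorem 2.1(i) applies. In the remaining case $\operatorname{Var}\Phi=0$, (3.4) gives $S=0$. If $\vartheta<p_T$, then $\mathbb P(S\ne S_0)\to0$ by (3.6).

**(ii)** Let $W^N$ be the random vector defined by $\xi\cdot W^N=\sqrt N(\Gamma_J-\mathbf P)(\Phi_\xi)$. By (3.6), $S=W^N_{J+1}$ with probability tending to one.

Put $E^N_j=-$ if $\tau_j\le t_j$, and $E^N_j=+$ otherwise. By (3.1),
$$E_j^N=-\iff W_j^N\le\sqrt N(\theta^j-\vartheta^j), \tag{3.19}$$
and the threshold tends to $\alpha_j$. By (3.4), $(W^N,E^N)$ is tight. Let $(W,E)$ be a subsequential limit.

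*Step 1: the variance increments.* For the functional $\Phi_\xi$, we claim that $d_j-q_j^{E_j^N}(\xi)\to0$ in probability. Since $\mathbb E\,\Gamma_{j-1}(t_j\le\zeta\le t_j')=0$, almost surely $\tau_j\notin[t_j,t_j']$.

Choose $a_N<t_j$ with $a_N\to t_j$ and $\mathbb P(a_N<\tau_j<t_j)\le1/N$. For fixed $s<t_j$, (3.6) gives $\mathbb P(\tau_j\le s)\to0$. Apply Lemma 3.3 on $[s,a_N]$, then let $s\uparrow t_j$. This proves the claim on $\{E_j^N=-\}$.

On $\{E^N_j=+\}$, the same argument applies to the right of $t_j'$ if $t_j'<T$. If $t_j'=T$, then $\tau_j=\infty$ on this event, and $d_j=0=q_j^+$.

Iterating (3.2) gives $\mathbb E\exp(i\lambda S_J-\sum_{j\le J}\Lambda_j(\lambda))=\mathbb Ee^{i\lambda S_0}$. Using (3.3) and passing to the limit, we obtain
$$\mathbb E\exp\Big(i\xi\cdot W+\tfrac12\sum_{j\le J}q_j^{E_j}(\xi)\Big)=\exp\big(-\tfrac12\operatorname{Var}\Phi_\xi\big). \tag{3.20}$$

*Step 2: identification.* The forms $q_j^\pm$ do not depend on $\xi_1,\dots,\xi_j$. Indeed, $\sqrt{u(t)}$ and $\sqrt{v(t)}$ are seminorms in $\Phi$. For $\Phi=\mathbf 1_{\zeta>t_l}$ with $l\le j$, we have $v(t)\le u(t)\le(p_t-\vartheta^l)_+$, which vanishes in the limits defining $q_j^\pm$.

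We prove by induction on $k$ that, for $e\in\{-,+\}^k$,
$$\mathbb E\Big[\exp\Big(i\xi\cdot W+\tfrac12\sum_{j>k}q_j^{E_j}(\xi)\Big);\,(E_1,\dots,E_k)=e\Big]=\mathbb E\big[e^{i\xi\cdot Z^e};Z^e\in O_e\big]. \tag{3.21}$$
The case $k=0$ is (3.20). Assume the identity for $k-1$, and fix all coordinates of $\xi$ except $\xi_k$. Both sides are Fourier transforms in $\xi_k$ of finite complex measures, so these measures coincide.

Taking the other coordinates to be zero shows that $W_k$ has no atoms. By (3.19), it follows that $E_k=-$ if and only if $W_k\le\alpha_k$, almost surely. Restricting the two measures to either side of $\alpha_k$ therefore prescribes $E_k=e_k$ on the left, and adds the $k$-th constraint on the right.

Now multiply by $\exp(-q_k^{e_k}(\xi)/2)$. On the right, this replaces $Z^e$ by $Z^{(e,e_k)}$. To see this, first replace the indicator by a complex exponential of the first $k$ coordinates. The assertion then holds because $q_k^{e_k}$ does not involve $\xi_1,\dots,\xi_k$. Fourier uniqueness extends it to indicators.

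This proves (3.21), and $k=J$ gives (2.4).

**(iii)** If $\alpha=\pm\infty$, one set $O_e$ is the whole space, so the limit is Gaussian. Suppose that $\alpha$ is finite, and write $b_e=\operatorname{Var}Z^e_{J+1}$. Condition (2.5) says exactly that all $b_e$ are equal.

By (3.20) and (3.21), extended to $L^2(\gamma_T)$ by continuity,
$$\sum_ee^{b_e\lambda^2/2}\,\mathbb E\big[e^{i\lambda Z^e_{J+1}};Z^e\in O_e\big]=1.$$
If all $b_e$ equal $b$, the limit is therefore $\mathcal N(0,b)$.

Conversely, exponential tilting shows that the moment generating function of (2.4) is
$$\sum_ee^{b_e\lambda^2/2}\,\Psi_e(\lambda),\qquad\Psi_e(\lambda)=\mathbb P\big(Z^e+\lambda\operatorname{Cov}(Z^e,Z^e_{J+1})\in O_e\big).$$
Each $\Psi_e(0)$ is positive, by non-degeneracy of the first $J$ coordinates. If this function equals $e^{m\lambda+b\lambda^2/2}$, Lemma 4.2 gives
$$\sum_e\Psi_e(0)\,e^{b_e\lambda^2/2}=e^{m\lambda+b\lambda^2/2}.$$
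Distinct exponentials of this form are linearly independent, so every $b_e$ equals $b$. ∎

## 4 Supplementary material

### 4.1 Averaging over frequencies

The following is a standard Fejér kernel argument.

**Lemma 4.1.** *Let $Z$ be a real random variable. Let $Y$ be a random function, analytic on $|\xi|\le4R$, with maximum modulus $Y^*$ on that disc. Then, with an absolute constant $C$,*
$$\frac1R\int_R^{2R}\big|\mathbb E[e^{i\xi Z}Y(\xi)]\big|\,d\xi\le C\|Y^*\|_2\,Q(Z,1/R)^{1/2}.$$

*Proof.* Write $Y(\xi)=\sum_ny_n(\xi/4R)^n$, where $|y_n|\le Y^*$. Summing a geometric series reduces the problem to the case where $Y$ does not depend on $\xi$.

The function $w(\xi)=(1-|\xi|/4R)_+$ has a Fourier transform satisfying $0\le\hat w(x)\le CR/(1+R^2x^2)$. If $(Z',Y')$ is an independent copy of $(Z,Y)$, then
$$\int w(\xi)\big|\mathbb E[e^{i\xi Z}Y]\big|^2d\xi=\mathbb E\big[Y\overline{Y'}\,\hat w(Z-Z')\big]\le\mathbb E\big[|Y|^2\hat w(Z-Z')\big]\le CR\,\|Y\|_2^2\,Q(Z,1/R).$$
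Since $w\ge1/2$ on $[R,2R]$, the Cauchy–Schwarz inequality concludes the proof. ∎

### 4.2 Gaussian orthant probabilities

Let $\mathcal Q=\{a\lambda^2+b\lambda:a,b\in\mathbb R\}$. An *orthant function* is a function $\Psi(\lambda)=\mathbb P(Z_l+\lambda h_l\le0,\ 1\le l\le n)$, where $h\in\mathbb R^n$ and $Z$ is a non-degenerate Gaussian vector with any mean.

**Lemma 4.2.** *Let $\Psi_1,\dots,\Psi_m$ be orthant functions, and let $q_0,\dots,q_m\in\mathcal Q$. If $\sum_{k=1}^me^{q_k}\Psi_k=e^{q_0}$, then $\sum_{k=1}^me^{q_k}\Psi_k(0)=e^{q_0}$.*

*Proof.* Let $\mathcal C$ be the field of meromorphic functions generated by $\mathbb C(\lambda)$ and the $e^q$, $q\in\mathcal Q$. Call the elements of $\mathcal Q$ of degree two *letters*. For words in these letters, define
$$H_\emptyset=1,\qquad H_{qw}(\lambda)=\int_0^\lambda e^{q(x)}H_w(x)\,dx.$$

*Step 1: a non-zero linear combination $\sum a_qe^q$ over letters, with constant coefficients, has no primitive in $\mathcal C$.* Comparing growth at infinity shows that the $e^q$ are linearly independent over $\mathbb C(\lambda)$. So, for each real $y$, the substitution $e^q\mapsto e^{q(y)}e^q$ defines an automorphism of $\mathcal C$ that fixes $\mathbb C(\lambda)$ and commutes with differentiation.

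If $\sum a_qe^q$ had a primitive in $\mathcal C$, so would $\sum a_qe^{q(y)}e^q$ for every $y$. Taking linear combinations over $y$, so would some single $e^q$. This contradicts Liouville's theorem that the exponential of a quadratic polynomial has no elementary primitive [10].

*Step 2: the $H_w$ are linearly independent over $\mathcal C$.* This step follows the argument of Deneufchâtel, Duchamp, Hoang Ngoc Minh and Solomon [8].

Suppose that $\sum g_wH_w=0$ is a non-trivial relation. Choose it with the smallest maximal word length $n$, necessarily $n\ge1$, and then with the fewest words of that length. Normalize one coefficient of length $n$ to $g_{q_*w_*}=1$. Differentiation gives
$$\sum_w\Big(g_w'+\sum_qe^qg_{qw}\Big)H_w=0.$$
This relation has fewer words of length $n$, so it is trivial. Hence the coefficients $g_w$ of length $n$ are constants, and $g_{w_*}'=-\sum_qg_{qw_*}e^q$. This contradicts Step 1.

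*Step 3: conclusion.* If $\phi_l$ is the density of $Z_l$, then
$$\Psi'(\lambda)=-\sum_{l:\,h_l\ne0}h_l\,\phi_l(-\lambda h_l)\,\mathbb P\big(Z_k+\lambda h_k\le0\text{ for }k\ne l\ \big|\ Z_l=-\lambda h_l\big).$$
Each density factor is a constant times $e^q$ for a letter $q$. Each conditional probability is an orthant function in dimension $n-1$.

By induction on the dimension, $\Psi$ equals $\Psi(0)H_\emptyset$ plus a linear combination of the $H_w$, $w\ne\emptyset$. By Step 2, we may compare the coefficients of $H_\emptyset$ in the assumed identity, which gives the result. ∎
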